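# On the Optimal Number of Regimes in Parametric Linear System Solving

Claude

*Autonomous unpublished manuscript*

## Abstract

A comprehensive solution of a parametric linear system covers the parameter space by regimes, each carrying either one description of all solutions or a declaration of inconsistency. Corless, Giesbrecht, Rafiee Sevyeri and Saunders gave polynomial bounds on the number of regimes for up to three parameters. We determine the worst-case order of this number for every fixed number $k$ of parameters, over any infinite field. For an $m\times n$ coefficient matrix of total degree at most $d$, with $\nu=\min(m,n)$, it is
$$\Theta\Big(\min\big\{\nu,\ (\nu d)^{1-2^{-k}}\big\}\Big).$$
A solution of this size can be found deterministically with polynomially many field operations. The main step is a sharp estimate for the number of different ranks that a polynomial matrix can attain.

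We also treat triangular Smith forms of matrices that keep full column rank under specialization. For any fixed number of parameters we compute polynomially many regimes. For regimes with monic diagonal, and square matrices that are large compared with the logarithms of the degrees, the count is optimal up to logarithmic factors. A comprehensive Frobenius form with similarity transforms follows.

## 1 Introduction

When the coefficients of a linear system depend on parameters, a single formula rarely describes its solutions for all parameter values. The rank may drop, a denominator may vanish, or the equations may become contradictory. A complete answer is therefore a list of cases, called *regimes*. Later computations with the answer must treat each case, so it matters how short the list can be.

Corless, Giesbrecht, Rafiee Sevyeri and Saunders (2025) study this question for parametric linear systems (PLS) with at most three parameters. They ask about a larger fixed number of parameters, and report experiments suggesting that their worst-case bounds are sharp.

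We give upper and lower bounds, over infinite fields, that agree to within a factor $O(k^2)$ for $k$ parameters. The table compares the upper bound with their Corollary 6.3. It uses their notation: $\rho=\max(m,n)$, the degree in the first parameter is $d$, and the degree in each other parameter is $e$.

| Parameters | Corless et al. | Theorem 5.4 |
|---|---|---|
| 1 | $O(\rho^{1.5}d^{0.5})$ | $O\big((\rho d)^{1/2}\big)$ |
| 2 | $\tilde O(\rho^{3.5}d^{1.5}e)$ | $O\big((\rho(d+e))^{3/4}\big)$ |
| 3 | $\tilde O(\rho^{5.5}d^{2.5}e^2)$ | $O\big((\rho(d+e))^{7/8}\big)$ |
| fixed $k>3$ | not treated | $O\big((\rho(d+e))^{1-2^{-k}}\big)$ |

Section 2 reviews earlier methods and Section 3 fixes the terminology. In Section 4 we count the ranks of a polynomial matrix. Section 5 reduces PLS to this count and proves the main theorem. Section 6 concerns the comprehensive triangular Smith normal form (CTSNF), and Section 7 gives consequences for eigenproblems.

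## 2 Previous Work on Comprehensive Solutions

Sit (1992) builds regimes from the minors of the coefficient matrix, of which there can be exponentially many. Corless et al. (2025) use Hermite and Smith forms with respect to one distinguished parameter. Their Lemma 5.3 contains the square-root bound on the number of ranks for one parameter, which our Theorem 4.3 extends to any number of parameters.

Two other lines of work bear directly on the number of regimes. Parametric Gaussian elimination with empty branches removed yields polynomially many cases for a fixed number of parameters. It goes back to Heintz (1983); see also Ayad (2011).

More strongly, Díaz-Toca, González-Vega and Lombardi (2005), building on Mulmuley (1987), give one Cramer-type formula for each rank, using an auxiliary indeterminate over a general field. A number of cases linear in $\nu=\min(m,n)$ is thus the benchmark. For fixed $k$, our bound is $o(\nu)$ whenever $d=o(\nu^{1/(2^k-1)})$, and in particular for every fixed degree. For $d\ge\nu^{1/(2^k-1)}$ our lower bound shows that linear order is necessary. We know of no earlier sublinear bound for $k\ge2$.

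Several of our tools are borrowed. Lemma 4.1 is the inequality of Waldschmidt (1977) and Skoda (1977), proved by the Frobenius method of Hochster and Huneke (2002). Lemma 5.1 is the rank-preserving construction of Gabizon and Raz (2008). Lemma 5.2 follows Kronecker's classical argument that $k+1$ equations define any algebraic subset of $k$-space. The pruning in Section 6 adapts the linear independence argument of Rónyai, Babai and Ganapathy (2001). Linearizing the Hermite form, and preconditioning it to reveal the Smith form, follow Kaltofen, Krishnamoorthy and Saunders (1987); see also Labhalla, Lombardi and Marlin (1996).

## 3 Definitions and Notation

Throughout, $\mathsf F$ is an infinite field of any characteristic and $\mathsf K$ is its algebraic closure. The parameters are $Y=(y_1,\dots,y_k)$. Degree in $Y$ means total degree, and the degree bounds $d,e$ are positive integers. For finite $Z,N\subset\mathsf F[Y]$, let $V(Z)\subseteq\mathsf K^k$ be the common zero set of $Z$, and $D(N)$ the set on which no member of $N$ vanishes. The maximal ideal of a point $a$ is $\mathfrak m_a$.

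We use the regimes of Corless et al. (2025), except that we leave the members of $N$ unfactored. This does not change $D(N)$.

**Definition 3.1.** A *PLS problem* $(\mathbf A,\mathbf b,N,Z)$ has $\mathbf A\in\mathsf F[Y]^{m\times n}$ and $\mathbf b\in\mathsf F[Y]^m$.

- A *solution regime* $(\mathbf u,\mathbf B,N',Z')$ has a vector $\mathbf u$ and a matrix $\mathbf B$ of rational functions, with denominators recorded in $N'$. For each $a\in V(Z')\cap D(N')$, we have $\mathbf A(a)\mathbf u(a)=\mathbf b(a)$, and the columns of $\mathbf B(a)$ are a basis of $\ker\mathbf A(a)$.
- An *inconsistency regime* $(\bot,N',Z')$ asserts that the system is unsolvable at every point of $V(Z')\cap D(N')$.
- A *PLS solution* is a list of regimes whose sets cover $V(Z)\cap D(N)$.

Corless et al. also admit coefficients in algebraic extensions defined by $Z'$. Our algorithms do not need these, and our lower bounds remain valid when they are admitted.

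**Definition 3.2.** A *CTSNF problem* $(\mathbf A,N,Z)$ has $\mathbf A\in\mathsf F[Y,x]^{m\times n}$ and $N,Z\subset\mathsf F[Y]$. The variable $x$ is not specialized.

A *triangular Smith regime* $(\mathbf U,\mathbf H,\mathbf R,N',Z')$ has $\mathbf U,\mathbf H$ over $\mathsf F(Y)[x]$, with denominators recorded in $N'$, and $\mathbf R\in\mathrm{GL}_n(\mathsf F)$. At every $a\in V(Z')\cap D(N')$, the matrix $\mathbf U(a)$ is unimodular and $\mathbf U(a)\mathbf A(a)\mathbf R=\mathbf H(a)$ is in *triangular Smith form*. This means a Hermite form in which each diagonal entry divides all entries of the trailing submatrix that begins at it. A *CTSNF solution* is a list of such regimes covering $V(Z)\cap D(N)$.

We call the regime *monic* if the nonzero diagonal entries of $\mathbf H$ are monic in $x$ before specialization. Their degrees are then constant on the regime. Regimes obtained from a Hermite form over a coefficient field, as in Corless et al., are monic.

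"Polynomial time" means a number of field operations and zero tests polynomial in the dimensions and in the number and degrees of the input polynomials, for a fixed number of parameters. We assume a supply of distinct elements of $\mathsf F$. Determinants of polynomial matrices can then be computed in polynomial time by interpolation.

**Fact 3.3** (Bézout inequality; Heintz 1983). *Let the degree of an algebraic set be the sum of the degrees of its irreducible components. Then $\deg(X\cap X')\le\deg X\cdot\deg X'$.*

**Fact 3.4** (Kollár 1988). *If polynomials $f_i$ of degree at most $\Delta$ in $\kappa$ variables have no common zero over $\mathsf K$, then $1=\sum g_if_i$ with $\deg(g_if_i)\le\max(3,\Delta)^\kappa$.*

Apply Fact 3.4 to $Z\cup\{1-w\prod_{f\in N}f\}$, with $w$ a new variable. Emptiness of $V(Z)\cap D(N)$ becomes solvability of a linear system over $\mathsf F$ of polynomial size, so it can be tested in polynomial time.

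## 4 Multiplicities and rank bounds

A large drop in rank forces a minor to vanish to high order. We will show that the points where this happens lie on a hypersurface of small degree, and then use induction on dimension. The first lemma is known. We include a proof because we need it in every characteristic.

**Lemma 4.1.** *Let $j,T\ge1$ and let $\Sigma\subset\mathsf K^j$ be finite. Suppose that a nonzero $f\in\mathsf K[z_1,\dots,z_j]$ of degree at most $\Delta$ lies in $\mathfrak m_a^T$ for all $a\in\Sigma$. Then some nonzero polynomial of degree at most $j\Delta/T$ vanishes on $\Sigma$.*

*Proof.* First let the characteristic be $p>0$. Take a power $q$ of $p$ and put $M=\lceil jq/T\rceil$. For $a\in\Sigma$,
$$f^M\in\mathfrak m_a^{jq}\subseteq\big\langle(z_1-a_1)^q,\dots,(z_j-a_j)^q\big\rangle.$$
Since $\mathsf K$ is perfect, every polynomial $h$ has a unique expansion $h=\sum_\beta h_\beta^q z^\beta$, with $\beta\in\{0,\dots,q-1\}^j$. If $f^M=\sum_i(z_i-a_i)^qh_i$, uniqueness gives
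$$(f^M)_\beta=\sum_i(z_i-a_i)(h_i)_\beta .$$
Thus every $(f^M)_\beta$ vanishes on $\Sigma$. One of them is nonzero, and its degree is at most $M\Delta/q\le j\Delta/T+\Delta/q$. Degrees are integers, so a large $q$ gives the result.

In characteristic zero, suppose the conclusion fails. The matrix of values on $\Sigma$ of the monomials of degree at most $j\Delta/T$ then has full column rank. Consider the ring generated over $\mathbb Z$ by the coordinates of $\Sigma$, the coefficients of $f$, the inverse of a nonzero coefficient of $f$, and the inverse of a nonzero maximal minor of that matrix.

Its quotient by a maximal ideal is a finite field. Over that field $f$ remains nonzero and vanishes to order at least $T$ at the reduced points, while the evaluation matrix keeps full column rank. This contradicts the first case. ∎

The induction requires a version on an arbitrary, possibly singular, variety.

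**Lemma 4.2.** *Let $X\subseteq\mathsf K^k$ be an irreducible variety of dimension $j\ge1$ and degree $\delta$, and let $\Sigma\subset X$ be finite. Suppose $f\in\mathsf K[Y]$ has degree at most $\Delta$, is not identically zero on $X$, and lies in $\mathfrak m_a^T$ for all $a\in\Sigma$, where $T\ge1$. Then some polynomial of degree at most $j\delta\Delta/T$ vanishes on $\Sigma$ but not on all of $X$.*

*Proof.* Choose linear forms $z=(z_1,\dots,z_j)$ in $Y$ with no common zero on the part at infinity of the projective closure of $X$. Let $L=\mathsf K(X)$ and let $y_0$ be a new variable. By graded Noether normalization, the homogeneous coordinate ring
$$\mathsf K[y_0,y_0y_1,\dots,y_0y_k]\subset L(y_0)$$
is finite of rank $\delta$ over the polynomial ring $\mathsf K[y_0,y_0z_1,\dots,y_0z_j]$. In particular $\mathsf K[X]$ is finite over $\mathsf K[z]$, and $[L:\mathsf K(z)]=\delta$.

Let $\varphi\neq0$ be the norm of $f|_X$ from $L$ to $\mathsf K(z)$. The element $y_0^\Delta f$ belongs to the homogeneous coordinate ring. Its norm $y_0^{\delta\Delta}\varphi$ therefore belongs to the integrally closed ring $\mathsf K[y_0,y_0z_1,\dots,y_0z_j]$. Hence $\varphi\in\mathsf K[z]$ and $\deg\varphi\le\delta\Delta$.

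Fix $a\in\Sigma$, and let $v$ be the discrete valuation of $\mathsf K(z)$ given by order of vanishing at $z(a)$. We claim that $v(\varphi)\ge T$. The valuation ring of $v$ is a localization of a finitely generated $\mathsf K$-algebra, so its integral closure in $L$ is finite. The usual norm formula thus gives
$$v(\varphi)=\sum_{w\mid v}[\kappa(w):\kappa(v)]\,w(f).\tag{4.1}$$
Here $\kappa(\cdot)$ denotes the residue field, and each valuation $w$ of $L$ above $v$ is normalized to have value group $\mathbb Z$. Every $w$ is nonnegative on $\mathsf K[X]$, by integrality.

Some $w$ is centered at $a$. Indeed, extend $v$ to a normal closure $\tilde L$ of $L/\mathsf K(z)$. Its center in the integral closure of $\mathsf K[z]$ in $\tilde L$ is a prime above $\mathfrak m_{z(a)}$. The group $\mathrm{Aut}(\tilde L/\mathsf K(z))$ permutes these primes transitively, with no separability assumption (Matsumura 1986, Theorem 9.3). One of them lies above the ideal of $a$ in $\mathsf K[X]$. Conjugating the extended valuation and restricting it to $L$ gives the desired $w$.

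For this $w$ we have $w(f)\ge T$, and (4.1) proves the claim. Now Lemma 4.1, applied to $\varphi$ and $z(\Sigma)$, gives a nonzero $g\in\mathsf K[z]$ of degree at most $j\delta\Delta/T$ vanishing on $z(\Sigma)$. The $z_i$ are algebraically independent on $X$, so $g(z(Y))$ is as required. ∎

**Theorem 4.3.** *Let $\mathbf A\in\mathsf K[Y]^{m\times n}$ have degree at most $d$ in $k\ge1$ parameters, and let $\nu=\min(m,n)$. As $a$ ranges over $\mathsf K^k$, the rank of $\mathbf A(a)$ takes at most $4k(\nu d)^{1-2^{-k}}$ values.*

*Proof.* Put $\Delta=\nu d$, $c_0=1$, and $c_j=4j$ for $j\ge1$. We show that on an irreducible variety $X$ of dimension $j$ and degree $\delta$ the rank takes at most
$$c_j\,\delta\,\Delta^{1-2^{-j}}\tag{4.2}$$
values. The theorem is the case $X=\mathsf K^k$. For $j=0$ the assertion is clear.

Let $j\ge1$, let $r$ be the largest rank on $X$, and set
$$T=\big\lceil2j\delta\Delta^{1-2^{-j}}\big\rceil\le(2j+1)\delta\Delta^{1-2^{-j}}.$$
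At most $T$ of the ranks on $X$ exceed $r-T$. If there are no others, we are done. Otherwise let $\Sigma\subset X$ contain one point for each attained rank that is at most $r-T$.

Choose an $r\times r$ submatrix whose determinant $f$ is not identically zero on $X$. Then $\deg f\le\Delta$. For $a\in\Sigma$, invertible constant row operations make $T$ rows of this submatrix vanish at $a$. Hence $f\in\mathfrak m_a^T$.

By Lemma 4.2, $\Sigma\subseteq X\cap V(g)$ for some $g$ that is not identically zero on $X$ and satisfies
$$\deg g\le j\delta\Delta/T\le\tfrac12\Delta^{2^{-j}}.$$
The components of $X\cap V(g)$ have dimension $j-1$. By Fact 3.3 their degrees sum to at most $\frac12\delta\Delta^{2^{-j}}$. By induction, the number of ranks on $X$ is at most
$$T+\tfrac12c_{j-1}\delta\Delta^{2^{-j}}\Delta^{1-2^{-(j-1)}}\le\big(2j+1+\tfrac12c_{j-1}\big)\delta\Delta^{1-2^{-j}}.$$
Since $2j+1+\frac12c_{j-1}\le4j$, this proves (4.2). ∎

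Diagonal matrices already attain the exponent.

**Theorem 4.4.** *For all $k,\nu,d\ge1$ there is a diagonal matrix in $\mathsf F[Y]^{\nu\times\nu}$, of degree at most $d$, whose rank takes at least*
$$\tfrac1{32}\min\big\{\nu,(\nu d)^{1-2^{-k}}\big\}$$
*values on $\mathsf F^k$.*

*Proof.* Fix distinct $\alpha_0,\alpha_1,\dots\in\mathsf F$. Given $q\ge1$, split each of the polynomials
$$\prod_{j=l}^{q-1}(y-\alpha_j),\qquad 1\le l\le q-1,$$
into at most $\lceil q/d\rceil$ factors of degree at most $d$. Let $\mathbf E_q(y)$ be the diagonal matrix of all these factors. It has order at most $(q-1)(1+q/d)$, and $\mathbf E_q(\alpha_j)$ has nullity $j$ for $0\le j<q$.

Put $\Delta=\nu d$, $G_i=2^{-(k-i+2)}\Delta$ and $P_0=1$. For $i=1,\dots,k$, let $q_i$ be the largest positive integer $q$ with
$$P_{i-1}q(q-1)\le G_i\quad\text{and}\quad P_{i-1}q\le1+\nu/2,\tag{4.3}$$
and put $P_i=P_{i-1}q_i$. The value $q=1$ is always admissible.

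Form the direct sum, over $i$, of $P_{i-1}$ copies of $\mathbf E_{q_i}(y_i)$. Its order is at most
$$\sum_iP_{i-1}(q_i-1)+\frac1d\sum_iG_i\le(P_k-1)+\frac\nu2\le\nu.$$
Pad it with an identity block to order $\nu$. At $(\alpha_{j_1},\dots,\alpha_{j_k})$, with $0\le j_i<q_i$, its nullity is $\sum_ij_iP_{i-1}$. These sums are the mixed-radix expansions of $0,\dots,P_k-1$, so at least $P_k$ ranks occur.

For each $i$, the integer $2q_i$ violates (4.3). If it violates the second inequality for some $i$, then $P_k\ge P_i>\nu/4$. Otherwise $P_i^2>G_iP_{i-1}/4$ for every $i$, and
$$P_k>\prod_{l=1}^k\big(2^{-l-3}\Delta\big)^{2^{-l}}\ge\tfrac1{32}\Delta^{1-2^{-k}},$$
because $\sum_{l\ge1}(l+3)2^{-l}=5$. ∎

## 5 Reduction of PLS to counting ranks

We now show that each attained rank costs at most $2(k+1)$ regimes, inconsistency included. Let $t$ be a new variable and put $\mathbf R_n(t)=(t^{ij})_{1\le i,j\le n}$. Write $\mathbf R_n^{[r]}(t)$ for its first $r$ columns.

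**Lemma 5.1.** *If $\mathbf W\in\mathsf K^{r\times n}$ has rank $r$, then $\det(\mathbf W\mathbf R_n^{[r]}(t))\neq0$ in $\mathsf K[t]$. In particular $\det\mathbf R_n(t)\ne0$.*

*Proof.* After row operations, the last nonzero entries of the rows of $\mathbf W$ lie in columns $j_1<\dots<j_r$. Entry $(i,l)$ of the product then has degree $lj_i$. By the rearrangement inequality, the diagonal term is the unique term of greatest degree in the determinant. ∎

A few values of $t$ can replace the indeterminate at all parameter points at once.

**Lemma 5.2.** *Given a finite $\mathcal G\subset\mathsf F[Y,t]$ and a nonzero $\pi\in\mathsf F[t]$, one can find in polynomial time a set $\mathcal T\subset\mathsf F$ of at most $k+1$ nonroots of $\pi$ with the following property. For every $g\in\mathcal G$ and $a\in\mathsf K^k$, if $g(a,t)\ne0$ in $\mathsf K[t]$, then $g(a,\tau)\ne0$ for some $\tau\in\mathcal T$.*

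*Proof.* Let $\Delta\ge1$ bound the total degrees in $\mathcal G$, and take a set $S$ of $|\mathcal G|\Delta^{k+1}+1$ nonroots of $\pi$. Let $W_g$ be the closed set of points $a$ where $g(a,t)$ is the zero polynomial.

We choose $\tau_0,\dots,\tau_k\in S$ in turn. Put
$$X_{g,i}=V\big(g(Y,\tau_0),\dots,g(Y,\tau_{i-1})\big),$$
and call a component of $X_{g,i}$ *bad* if it is not contained in $W_g$. We maintain that bad components have dimension at most $k-i$. This holds for $i=0$.

For $i\le k$, Fact 3.3 gives at most $\Delta^k$ bad components for each $g$. Pick a point $a\notin W_g$ on each, and choose $\tau_i\in S$ to avoid the roots of all the resulting polynomials $g(a,t)$. Every bad component of $X_{g,i+1}$ is then properly contained in a bad component of $X_{g,i}$. At the end no bad component remains, which is the required property.

To find such a tuple, search $S^{k+1}$. A tuple works exactly when $X_{g,k+1}\cap D(c)$ is empty for every $g$ and every coefficient $c\in\mathsf F[Y]$ of $g$. Fact 3.4 decides this in polynomial time. ∎

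For a PLS problem put
$$\mathbf M=\mathbf R_m(t)^T\mathbf A\mathbf R_n(t),\qquad\mathbf c=\mathbf R_m(t)^T\mathbf b.$$
For $0\le r\le\nu$, let $p_r(Y,t)$ be the leading $r\times r$ minor of $\mathbf M$, with $p_0=1$. Let $q_r(Y,t)$ be the minor of $[\mathbf M\mid\mathbf c]$ on the first $r+1$ rows, the first $r$ columns and the last column. If $r=m$, set $q_r=0$.

**Algorithm 1** `PLSbyRank`

**Require:** A PLS problem $(\mathbf A,\mathbf b,N,Z)$.

**Ensure:** A PLS solution.

1. Obtain $\mathcal T$ from Lemma 5.2 for all the $p_r,q_r$, with $\pi=\det\mathbf R_m\det\mathbf R_n$.
2. For $0\le r\le\nu$, put $Z_r=Z\cup\{p_j(Y,\tau):r<j\le\nu,\ \tau\in\mathcal T\}$.
3. For each $r$ and each $\tau\in\mathcal T$, set $t=\tau$. Write the first $r$ rows of $[\mathbf M\mid\mathbf c]$ as $[\mathbf M_1\ \mathbf M_2\mid\mathbf c_1]$, with $\mathbf M_1$ square, and put
$$\mathbf u=\mathbf R_n(\tau)\begin{bmatrix}\mathbf M_1^{-1}\mathbf c_1\\0\end{bmatrix},\qquad\mathbf B=\mathbf R_n(\tau)\begin{bmatrix}-\mathbf M_1^{-1}\mathbf M_2\\\mathbf I_{n-r}\end{bmatrix}.$$
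Form the two regimes
$$\big(\mathbf u,\mathbf B,\ N\cup\{p_r(Y,\tau)\},\ Z_r\cup\{q_r(Y,\tau'):\tau'\in\mathcal T\}\big),\qquad\big(\bot,\ N\cup\{q_r(Y,\tau)\},\ Z_r\big).$$
Omit $\mathbf u$, $\mathbf B$ and the first regime if $p_r(Y,\tau)$ is the zero polynomial.
4. Return the regimes whose constructible sets are nonempty.

**Lemma 5.3.** *Algorithm 1 is correct and runs in polynomial time. It returns at most $2(k+1)$ regimes for each rank that $\mathbf A$ attains on $V(Z)\cap D(N)$, and no others.*

*Proof.* Suppose $\mathbf A(a)$ has rank $r$, and factor it as $\mathbf P\mathbf Q$ with inner dimension $r$. By Lemma 5.1,
$$p_r(a,t)=\det(\mathbf P^T\mathbf R_m^{[r]})\det(\mathbf Q\mathbf R_n^{[r]})\ne0.$$
For $r<m$ we also have
$$q_r(a,t)=\det\big([\mathbf P\mid\mathbf b(a)]^T\mathbf R_m^{[r+1]}\big)\det(\mathbf Q\mathbf R_n^{[r]}).$$
So $q_r(a,t)\neq0$ exactly when the system is inconsistent at $a$. This remains true for $r=m$, where the system is always consistent.

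By the choice of $\mathcal T$, some $p_r(a,\tau)$ is nonzero, and the system is consistent exactly when all $q_r(a,\tau)$ vanish. All $p_j(a,\tau)$ with $j>r$ vanish. Thus, if $a\in V(Z)\cap D(N)$, it belongs to a regime with index $r$.

Conversely, take a point in a regime with index $r$. The equations $Z_r$ force the rank to be at most $r$, by what was just shown. In a regime of the first kind, $p_r\ne0$ makes the rank exactly $r$, and the equations $q_r=0$ give consistency. The first $r$ transformed equations are then equivalent to the whole system, and $\mathbf u,\mathbf B$ describe its solutions.

In a regime of the second kind, the augmented matrix has rank at least $r+1$. Again $\mathbf A$ has rank exactly $r$, and now the system is inconsistent.

Only attained ranks therefore survive step 4, each with at most $2|\mathcal T|$ regimes. The work consists of Lemma 5.2, polynomially many determinants, and polynomially many emptiness tests. ∎

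**Theorem 5.4.** *Let $\mathsf F$ be infinite, let $k,m,n,d\ge1$, and put*
$$\nu=\min(m,n),\qquad\Phi=\min\big\{\nu,(\nu d)^{1-2^{-k}}\big\}.$$

*(a) Every PLS problem in $k$ parameters with an $m\times n$ matrix of degree at most $d$ has a solution with at most $8k(k+1)\Phi$ regimes, whatever $\mathbf b$, $N$ and $Z$ may be. For fixed $k$, it can be computed deterministically in polynomial time.*

*(b) Some such problem, with $\mathbf b=0$ and $N=Z=\emptyset$, has no solution with fewer than $\Phi/32$ regimes.*

*Proof.* The number of ranks is at most $\nu+1$, so by Theorem 4.3 it is at most $4k\Phi$. Lemma 5.3 gives (a).

For (b), pad the matrix of Theorem 4.4 with zero rows or columns. The homogeneous system is everywhere consistent. On a solution regime its nullity is constant, being the number of columns of $\mathbf B$. Each attained rank therefore needs its own regime. ∎

## 6 Solving CTSNF with Any Fixed Number of Parameters

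In this section $Y=(y_1,\dots,y_s)$ with $s\ge1$, and $\mathbf A\in\mathsf F[Y,x]^{m\times n}$ has degree at most $d$ in $x$ and at most $e$ in $Y$. Theorems 6.1 and 6.2 of Corless et al. (2025) state the bound $\tilde O((\rho^2de)^s)$ for $s=1,2$, where $\rho=\max(m,n)$. They impose no rank condition. Some condition is needed, however, because $\mathbf R$ must be constant.

**Example 6.1.** Let
$$\mathbf A=\begin{bmatrix}x^2&x+1\\0&y\end{bmatrix}.$$
At $y=0$ the entries have greatest common divisor $1$, so a triangular Smith form must have $1$ in its upper left corner. But the first column of $\mathbf U\mathbf A(0)\mathbf R$ is divisible by $R_{11}x^2+R_{21}(x+1)$. This has positive degree for every nonsingular constant $\mathbf R$. Thus no triangular Smith regime contains $y=0$.

We will therefore assume full column rank over $\mathsf K(x)$ at the admissible points. Characteristic matrices always satisfy this. Theorem 5.4 does not use CTSNF and needs no such assumption.

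The *profile* of a matrix over a field is the set of indices of those columns that are independent of the preceding columns. Order sets of indices by declaring $J\succ J'$ when the least element of their symmetric difference lies in $J$. The profile is then the greatest independent set of columns.

To *prune* a list of minors over $\mathsf F[Y]$, sort it by decreasing column set. Then delete every minor in the $\mathsf F$-span of its predecessors, including zero minors. We use two properties of pruning:

- The surviving minors are linearly independent.
- At any point $a$, the first minor of the sorted list that is nonzero at $a$ survives.

**Lemma 6.2.** *Given a matrix $\mathbf S$ over $\mathsf F[Y]$, one can compute in polynomial time a list of minors such that, for every $a\in\mathsf K^s$, some listed minor is nonzero at $a$ and has the profile of $\mathbf S(a)$ as its column set.*

*Proof.* Call such a list *complete*. Pruning preserves completeness, since the first minor that is nonzero at $a$ has an independent column set no smaller than the profile.

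Start with no columns and the empty minor $1$. Given a complete list for the first $c$ columns, keep its members and adjoin all minors obtained by bordering a member with column $c+1$ and one further row. If column $c+1$ enters the profile at $a$, then one of the borderings of the minor that served for $a$ is nonzero there. The enlarged list is thus complete for $c+1$ columns. Prune it and continue.

If $\mathbf S$ has $\mu$ rows and degree at most $e$, every pruned list has at most $\binom{\mu e+s}{s}$ members. The cost is therefore polynomial. ∎

Next we express the Hermite form through a profile. For an $m\times n$ matrix $\mathbf C$ of degree at most $d$ in $x$, let $\mathbf S(\mathbf C)$ be the coefficient matrix of the map
$$\mathbf v\mapsto\mathbf v[\mathbf C\mid\mathbf I_m]$$
on row vectors of degree at most $(m-1)d$. It has full row rank $\mu=m((m-1)d+1)\le m^2d$. Its column $(c,l)$ records the coefficient of $x^l$ in coordinate $c$. We order the columns by increasing $c$, and for equal $c$ by decreasing $l$.

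**Lemma 6.3.** *Let $\mathbf C$ be over $\mathsf K[x]$. Let $[\mathbf H\mid\mathbf U]$ be the echelon Hermite form of $[\mathbf C\mid\mathbf I_m]$, with pivots $h_i$ in columns $c_1<\dots<c_m$. Let $J$ be the profile of $\mathbf S=\mathbf S(\mathbf C)$.*

*The $c_i$ are exactly the coordinates occurring in $J$, and $\deg h_i=\min\{l:(c_i,l)\in J\}$. The coefficient vector of row $i$ of $[\mathbf H\mid\mathbf U]$ is the row of $\mathbf S_J^{-1}\mathbf S$ indexed by $(c_i,\deg h_i)$.*

*Proof.* The matrix $\mathbf U$ is the unimodular multiplier, so $\mathbf U\mathbf C=\mathbf H$. Let $\mathbf P$ consist of columns $c_1,\dots,c_m$ of $[\mathbf C\mid\mathbf I_m]$. Then $\mathbf U\mathbf P$ is a nonsingular Hermite form, so its entries have degree at most $\deg\det\mathbf P$. From $\mathbf U=(\mathbf U\mathbf P)\operatorname{adj}(\mathbf P)/\det\mathbf P$ we get $\deg\mathbf U\le(m-1)d$. The rows of $[\mathbf H\mid\mathbf U]$ thus lie in the row space of $\mathbf S$.

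The profile $J$ is the set of first nonzero positions of the nonzero vectors in that row space. It therefore contains each $(c_i,\deg h_i)$. Every such vector is a $\mathsf K[x]$-combination of the rows of $[\mathbf H\mid\mathbf U]$, so its first nonzero position is some $(c_i,l)$ with $l\ge\deg h_i$. This proves the assertions about $J$.

By the echelon shape and the degree conditions of the Hermite form, row $i$ has coefficient $1$ at $(c_i,\deg h_i)$ and $0$ at all other positions of $J$. This identifies it with the stated row of $\mathbf S_J^{-1}\mathbf S$. ∎

**Lemma 6.4.** *Let $\mathbf C\in\mathsf K[x]^{m\times n}$ have rank $n$ and invariant factors $s_1\mid\dots\mid s_n$. For $\tau\in\mathsf K$ with $\mathbf R_n(\tau)$ nonsingular, let $h_1,\dots,h_n$ be the diagonal of the Hermite form of $\mathbf C\mathbf R_n(\tau)$.*

*(a) If $\deg h_i=\deg s_i$ for all $i$, this Hermite form is a triangular Smith form.*

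*(b) This happens for all but finitely many $\tau$.*

*Proof.* Put $d_i=s_1\cdots s_i$. The product $h_1\cdots h_i$ is the gcd of the $i\times i$ minors in the first $i$ columns. It is a multiple of $d_i$, with equality for $i=n$.

Equality of degrees thus gives $h_i=s_i$ for all $i$. Then $h_1$ divides every entry. Clear the rest of the first row by column operations. The trailing block is unchanged and has invariant factors $s_2,\dots,s_n$, so (a) follows by induction.

For (b), unimodular row operations bring $\mathbf C$ to $\operatorname{diag}(s_i)\mathbf V$ followed by zero rows, with $\mathbf V$ unimodular. Let $\gamma_i(x,t)$ be the leading $i\times i$ minor of $\mathbf V\mathbf R_n(t)$. Then $h_1\cdots h_i/d_i$ divides both $\gamma_i(x,\tau)$ and $d_n$. For each root $\xi$ of $d_n$, Lemma 5.1 gives $\gamma_i(\xi,t)\ne0$. So $\gamma_i(x,\tau)$ and $d_n$ are coprime for all but finitely many $\tau$. ∎

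**Theorem 6.5.** *Let $\mathsf F$ be infinite, and suppose $\mathbf A(a)$ has rank $n$ over $\mathsf K(x)$ for every $a\in V(Z)\cap D(N)$. Then the CTSNF problem $(\mathbf A,N,Z)$ has a solution with at most*
$$\binom{m^2de+s}{s}$$
*pairwise disjoint monic regimes. For fixed $s$, it can be computed deterministically in polynomial time.*

*Proof.* Put $\mathbf S_t=\mathbf S(\mathbf A\mathbf R_n(t))$. Choose a set $\mathcal T\subset\mathsf F$ of $m^2dn^2+1$ nonroots of $\det\mathbf R_n(t)$. Apply Lemma 6.2 to each $\mathbf S_\tau$, $\tau\in\mathcal T$. Merge the $\mu\times\mu$ minors from these lists, recording the value $\tau$ for each, and prune once more.

We obtain linearly independent minors $f_1,\dots,f_M$, with values $\tau_i$ and column sets $J_i$. Their degrees are at most $m^2de$, so $M\le\binom{m^2de+s}{s}$. The constraints
$$Z_i=Z\cup\{f_1,\dots,f_{i-1}\},\qquad N_i=N\cup\{f_i\}$$
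partition $V(Z)\cap D(N)$. Discard the empty parts.

Let $a$ lie in part $i$, and let $J^*$ be the profile of $\mathbf S_t(a)$ over $\mathsf K(t)$. No specialization of $t$ has a profile greater than $J^*$. The minor on $J^*$ is a nonzero polynomial in $t$ of degree at most $m^2dn^2$. Hence the profile equals $J^*$ for all but at most $m^2dn^2$ values of $t$, and in particular for some value in $\mathcal T$. By completeness and the order of the list, $J_i=J^*$, and this is the profile of $\mathbf S_{\tau_i}(a)$.

By Lemma 6.3, all values of $t$ with profile $J^*$ give the same Hermite pivot degrees. By Lemma 6.4(b), the first $n$ of these are the degrees of the invariant factors of $\mathbf A(a)$. Lemma 6.4(a) now shows that the Hermite form of $\mathbf A(a)\mathbf R_n(\tau_i)$ is a triangular Smith form.

Read $[\mathbf H_i\mid\mathbf U_i]$ from the rows of $\big((\mathbf S_{\tau_i})_{J_i}\big)^{-1}\mathbf S_{\tau_i}$ selected in Lemma 6.3. The selection depends only on $J_i$, and all denominators divide $f_i$. In each row, replace by zero the coefficients that precede its pivot position; they vanish on part $i$ in any case. Then $(\mathbf U_i,\mathbf H_i,\mathbf R_n(\tau_i),N_i,Z_i)$ is a monic triangular Smith regime. Every step takes polynomial time. ∎

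For monic regimes the exponents in Theorem 6.5 cannot be lowered. To show this, we encode the binary digits of a parameter label in the degrees of the invariant factors. We first need a standard linearization.

**Lemma 6.6.** *Let $G\in\mathsf F[x,y]$ have $\deg_xG\le hd$ and $\deg_yG\le he$, where $h\ge1$. Then $\mathbf I_{2h}\oplus[G]$ is unimodularly equivalent over $\mathsf F[x,y]$ to a matrix of degree at most $d$ in $x$ and at most $e$ in $y$.*

*Proof.* Write $G=\sum_{i,j=1}^hx^{(i-1)d}C_{ij}y^{(j-1)e}$, where each $C_{ij}$ has degrees at most $d$ and $e$. With $\mathbf J$ the $h\times h$ upper shift matrix, put
$$\mathbf P=\begin{bmatrix}\mathbf I-x^d\mathbf J&-\mathbf C\\0&\mathbf I-y^e\mathbf J^T\end{bmatrix}.$$
Then $\det\mathbf P=1$ and $(\mathbf P^{-1})_{1,h+1}=G$. So the Schur complement of $\mathbf P$ in
$$\begin{bmatrix}\mathbf P&\mathbf e_{h+1}\\-\mathbf e_1^T&0\end{bmatrix}$$
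is $G$, and this bordered matrix is as required. ∎

**Theorem 6.7.** *Let $\mathsf F$ be infinite, $n\ge2$ and $L=\lceil\log_2(n^2de)\rceil$, and suppose $n\ge6s^2L^2$. There is an $n\times n$ matrix $\mathbf A$, of degree at most $d$ in $x$ and $e$ in $Y$, with $\det\mathbf A(a)\ne0$ for every $a\in\mathsf K^s$, such that every solution of $(\mathbf A,\emptyset,\emptyset)$ by monic regimes has at least*
$$\left(\frac{n^2de}{96\,s^3L^2}\right)^{s}$$
*regimes.*

*Proof.* Put $g=\lfloor n/(4s^2L^2)\rfloor$ and $h=\lfloor n/(6s)\rfloor$. Both are positive, so $g\ge n/(8s^2L^2)$ and $h\ge n/(12s)$. Since $L\ge2$, we also have $sLg\le h$.

Choose disjoint sets $\Omega_1,\dots,\Omega_{gd}\subset\mathsf F$, each of size $he$. Their union $\Omega$ satisfies
$$\frac{n^2de}{96s^3L^2}\le|\Omega|\le2^L.$$
Give the elements $\omega\in\Omega$ distinct labels $(\epsilon_1(\omega),\dots,\epsilon_L(\omega))\in\{0,1\}^L$. Choose distinct nodes $\xi_*$ and $\xi_{ilu}$ in $\mathsf F$, for $1\le i\le s$, $1\le l\le L$ and $1\le u\le gd$.

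The matrix $\mathbf A$ is a direct sum of blocks of two kinds.

*Blocks independent of $Y$.* For each pair $(i,l)$, split $\prod_u(x-\xi_{ilu})$ into $g$ factors of degree $d$. Put each factor on the diagonal
$$w_{il}=s+(i-1)L+l-1$$
times. The weights $w_{il}$ are distinct and lie in $[s,2sL)$. These blocks use at most $2s^2L^2g\le n/2$ rows.

*Blocks depending on $Y$.* For each $i$, define $G_i(x,y_i)$ by Lagrange interpolation in $x$, prescribing
$$G_i(\xi_{ilu},y_i)=\prod_{\omega\in\Omega_u,\ \epsilon_l(\omega)=1}(y_i-\omega)\quad\text{for all }l,u,$$
and the value $1$ at all other nodes. Its degrees are at most $sLgd\le hd$ and $he$. Include the matrix given by Lemma 6.6 for $G_i$. These blocks use $s(2h+1)\le n/2$ rows.

Pad with an identity block to order $n$. For any $a$, the matrix $\mathbf A(a)$ is equivalent to a diagonal matrix whose entries are ones, the fixed factors, and the $s$ polynomials $G_i(x,a_i)$. It is nonsingular because $G_i(\xi_*,a_i)=1$.

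Let $\lambda_1(a)\ge\dots\ge\lambda_n(a)$ be the degrees of its invariant factors. Then $\lambda_j(a)$ is the sum, over $\xi\in\mathsf K$, of the $j$-th largest order of vanishing at $\xi$ among these diagonal entries.

Take $a\in\Omega^s$ and $j>s$. Away from the nodes $\xi_{ilu}$, at most $s$ entries vanish, so such points contribute nothing. At $\xi_{ilu}$, exactly $w_{il}$ fixed entries vanish, each simply. The only other entry that can vanish there is $G_i(x,a_i)$, and it does so exactly when $a_i\in\Omega_u$ and $\epsilon_l(a_i)=1$. Since $j\ge2$, the node contributes $1$ if at least $j$ entries vanish there, and $0$ otherwise. Consequently
$$\lambda_{w_{il}+1}(a)=gd\cdot\#\{(i',l'):w_{i'l'}>w_{il}\}+\epsilon_l(a_i).$$

The degrees of the invariant factors thus determine the point $a\in\Omega^s$. They are constant on a monic regime, so at least $|\Omega|^s$ regimes are needed. ∎

## 7 Frobenius forms and Eigenproblems

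Let $\mathbf M\in\mathsf F[y_1,\dots,y_s]^{n\times n}$ have degree at most $e$. Treating $\lambda$ as one more parameter, Theorem 5.4 describes all eigenspaces $\ker(\lambda\mathbf I-\mathbf M)$ with $O\big((ne)^{1-2^{-s-1}}\big)$ regimes for fixed $s$. For example, the eigenspaces of $\mathbf M_0+y\mathbf M_1$ need only $O(n^{3/4})$ regimes.

Corless et al. (2025, Section 7) also ask for a comprehensive Frobenius form that includes similarity transforms. The classical passage from Smith multipliers to cyclic vectors supplies these with no further splitting.

**Corollary 7.1.** *For $\mathsf F$ infinite and $s$ fixed, one can partition $\mathsf K^s$ in deterministic polynomial time into at most $\binom{n^2e+s}{s}$ sets $V(Z_i)\cap D(N_i)$. Each comes with rational formulas, valid throughout the set, for the Frobenius form of $\mathbf M$ and for a similarity transform to that form.*

*Proof.* Apply Theorem 6.5 to $x\mathbf I-\mathbf M$, and specialize at a point of a regime whose diagonal is $h_1,\dots,h_n$. The columns of $\mathbf H$ generate the same module as those of $\operatorname{diag}(h_i)$. Hence $\mathbf U^{-1}$, and also its nonzero scalar multiple $\operatorname{adj}\mathbf U$, induces an isomorphism
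$$\bigoplus_i\mathsf K[x]/\langle h_i\rangle\longrightarrow\mathsf K[x]^n/(x\mathbf I-\mathbf M)\mathsf K[x]^n.$$
The map $\sum_lx^l\mathbf v_l\mapsto\sum_l\mathbf M^l\mathbf v_l$ identifies the right side with $\mathsf K^n$, on which $x$ acts as $\mathbf M$.

Let $\mathbf w_i$ be the image of column $i$ of $\operatorname{adj}\mathbf U$. The vectors $\mathbf M^l\mathbf w_i$, for $0\le l<\deg h_i$, form a basis in which $\mathbf M$ is the direct sum of the companion matrices of the $h_i$. These vectors are polynomial expressions in the entries of $\mathbf M$ and the coefficients of $\mathbf U$, and the degrees $\deg h_i$ are constant on the regime. One formula therefore serves on the whole regime. ∎

## 8 Conclusions

Over an infinite field and for fixed $k$, the worst-case number of PLS regimes has order $\min\{\nu,(\nu d)^{1-2^{-k}}\}$, and a deterministic polynomial-time algorithm attains this order.

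The question of sharpness raised by Corless et al. has different answers for their two problems. Their PLS bounds can be lowered substantially. Their CTSNF exponents are optimal for monic regimes of everywhere nonsingular square matrices, in the range of Theorem 6.7, and the same holds for the corresponding exponents with any fixed number of parameters.

Two gaps remain. The bounds in Theorem 5.4 differ by a factor of order $k^2$. For fixed $s$, those in Theorems 6.5 and 6.7 differ by a factor of order $L^{2s}$. We have not tried to optimize the running times, whose exponents grow with the number of parameters.

## References

Ayad A (2011). Complexity of solving parametric polynomial systems. *Zap. Nauchn. Sem. POMI* 387:5–52.

Corless RM, Giesbrecht M, Rafiee Sevyeri L, Saunders BD (2025). On parametric linear system solving. arXiv:2508.21629.

Díaz-Toca GM, González-Vega L, Lombardi H (2005). Generalizing Cramer's rule: solving uniformly linear systems of equations. *SIAM J. Matrix Anal. Appl.* 27:621–637.

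Gabizon A, Raz R (2008). Deterministic extractors for affine sources over large fields. *Combinatorica* 28:415–440.

Heintz J (1983). Definability and fast quantifier elimination in algebraically closed fields. *Theoret. Comput. Sci.* 24:239–277.

Hochster M, Huneke C (2002). Comparison of symbolic and ordinary powers of ideals. *Invent. Math.* 147:349–369.

Kaltofen E, Krishnamoorthy MS, Saunders BD (1987). Fast parallel computation of Hermite and Smith forms of polynomial matrices. *SIAM J. Algebraic Discrete Methods* 8:683–690.

Kollár J (1988). Sharp effective Nullstellensatz. *J. Amer. Math. Soc.* 1:963–975.

Labhalla S, Lombardi H, Marlin R (1996). Algorithmes de calcul de la réduction de Hermite d'une matrice à coefficients polynomiaux. *Theoret. Comput. Sci.* 161:69–92.

Matsumura H (1986). *Commutative Ring Theory*. Cambridge University Press.

Mulmuley K (1987). A fast parallel algorithm to compute the rank of a matrix over an arbitrary field. *Combinatorica* 7:101–104.

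Rónyai L, Babai L, Ganapathy MK (2001). On the number of zero-patterns of a sequence of polynomials. *J. Amer. Math. Soc.* 14:717–735.

Sit WY (1992). An algorithm for solving parametric linear systems. *J. Symbolic Comput.* 13:353–394.

Skoda H (1977). Estimations $L^2$ pour l'opérateur $\bar\partial$ et applications arithmétiques. In: *Séminaire Pierre Lelong 1975/76*, Lecture Notes in Math. 578, Springer.

Waldschmidt M (1977). Propriétés arithmétiques de fonctions de plusieurs variables (II). In: *Séminaire Pierre Lelong 1975/76*, Lecture Notes in Math. 578, Springer.
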